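# A Short Proof of Last-Iterate Convergence for Boosted Perturbed Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the last-iterate convergence rates of Gradient Ascent with Boosting Payoff Perturbation (GABP), which Abe et al. (2025) established for smooth monotone games. Both feedback settings follow from one deterministic inequality, proved by applying monotonicity once and completing a square. The shorter argument also gives stronger conclusions. With full feedback, the constant in the $\tilde{\mathcal O}(1/T)$ bound drops from $17$ to $4$. With noisy feedback, the $\mathcal O(\ln T/T^{1/7})$ bound loses its logarithm, and a shorter update interval yields $\mathcal O(1/T^{1/4})$.

## 1 Introduction

This paper concerns players who learn a Nash equilibrium of a monotone game from gradient feedback. A learning rule has *last-iterate convergence* if the strategies actually played approach equilibrium, without averaging.

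Payoff perturbation is one way to obtain this property. Each player is penalized for moving away from an anchoring strategy, which is reset at regular intervals (Perolat et al., 2021; Abe et al., 2024). The GABP algorithm of Abe et al. (2025) also pulls the anchor toward the initial strategy. Their main results, Theorems 4.1 and 4.3, give rates of $\tilde{\mathcal O}(1/T)$ with full feedback and $\tilde{\mathcal O}(1/T^{1/7})$ with noisy feedback.

The original proof, the only one we know of, is long. Most of it bounds the distance between the anchor and the stationary point of the perturbed game. It shows that a potential almost decreases, bounds that potential from below through a Nash equilibrium, and then solves a quadratic inequality in each feedback setting.

We make two contributions. First, we reprove both theorems with a potential that is just a difference of two squared distances. One is the rescaled distance to be bounded, and the other is at most the diameter of the strategy space, so telescoping finishes the estimate. Second, the errors enter this estimate only through their squares, which improves the noisy rate of GABP. The argument refines known analyses of Halpern's iteration, which are credited in Section 6. It takes no convergence result for a learning algorithm as given: the outside tools are Banach's fixed-point theorem and two basic properties of projections.

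## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a nonempty compact convex strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$ on $\mathcal X=\prod_i\mathcal X_i$. Write $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$. We assume that, for some $L>0$ and all $x,y\in\mathcal X$,

$$\langle V(x)-V(y),x-y\rangle\le0,\qquad \|V(x)-V(y)\|\le L\|x-y\|.\tag{1}$$

Let $D$ be the Euclidean diameter of $\mathcal X$, and let $\zeta=\max_{x\in\mathcal X}\|V(x)\|$.

**Gap function and tangent residual.** Let $N_{\mathcal X}(\pi)=\{a:\langle a,x-\pi\rangle\le0\ \ \forall x\in\mathcal X\}$ be the normal cone. Two measures that vanish exactly at Nash equilibria are

$$\mathrm{GAP}(\pi)=\max_{x\in\mathcal X}\langle V(\pi),x-\pi\rangle,\qquad r^{\tan}(\pi)=\min_{a\in N_{\mathcal X}(\pi)}\|V(\pi)-a\|.$$

For $a\in N_{\mathcal X}(\pi)$ we have $\langle V(\pi),x-\pi\rangle\le\langle V(\pi)-a,x-\pi\rangle$. This gives the known bound $\mathrm{GAP}(\pi)\le D\,r^{\tan}(\pi)$ (Cai et al., 2022).

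**Projection.** The Euclidean projection $\Pi$ onto $\mathcal X$ is nonexpansive, and for $y\in\mathcal X$,

$$y=\Pi(z)\iff z-y\in N_{\mathcal X}(y).\tag{2}$$

**Problem setting.** Play starts from a fixed $\pi^1\in\mathcal X$. At iteration $t\in[T]$, the players choose $\pi^t$ and each observes their own block of $V(\pi^t)+\xi^t$. *Full feedback* means $\xi^t=0$. Under *noisy feedback*, $\xi^t$ is random.

## 3 Gradient ascent with boosting payoff perturbation

GABP has a perturbation strength $\mu>0$, learning rates $\eta_t>0$, and an integer update interval $T_\sigma\ge1$. Iteration $t$ belongs to *epoch* $k(t)=\lceil t/T_\sigma\rceil$. For epoch $k$, define

$$\sigma^k=\pi^{(k-1)T_\sigma+1},\qquad \hat\sigma^k=\frac{k\sigma^k+\sigma^1}{k+1},\qquad F_{k,\eta}(x)=x+\eta\big(V(x)-\mu(x-\hat\sigma^k)\big).$$

Thus the anchor $\sigma^k$ is the first iterate of the epoch, and $\|\sigma^k-\hat\sigma^k\|\le D/k$. Since $\mathcal X$ is a product, the players' updates in Abe et al. (2025, Algorithm 1) can be written jointly as

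$$\pi^{t+1}=\Pi\big(F_{k(t),\eta_t}(\pi^t)+\eta_t\xi^t\big).\tag{3}$$

## 4 Last-iterate convergence rates

Each theorem below carries the number of the theorem of Abe et al. (2025) that it implies.

### 4.1 Full feedback setting

**Theorem 4.1.** *Suppose that $\xi^t=0$, $\eta_t=\eta\in\big(0,\frac{\mu}{\mu^2+L^2}\big]$, and $T_\sigma\ge\frac{3\ln T}{\ln(1+\eta\mu)}$. Then for every $t\in[T]$,*

$$\mathrm{GAP}(\pi^{t+1})\le D\,r^{\tan}(\pi^{t+1})\le\frac{4D^2T_\sigma}{t}\left(\mu+\frac{1+\eta L}{\eta}\right).$$

The original theorem assumes $\eta<\mu/(L+\mu)^2$ and $T_\sigma=c\max(1,\Lambda)$, where $c\ge1$ and $\Lambda=\frac{6\ln(3(T+1))}{\ln(1+\eta\mu)}$. These choices satisfy our hypotheses. Substituting $T_\sigma\le c(\Lambda+1)$ gives the original bound with $4$ in place of $17$.

### 4.2 Noisy feedback setting

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the feedback received before iteration $t$.

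**Assumption 4.2.** *For all $t$ and $i$, $\mathbb E[\xi_i^t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_i^t\|^2\mid\mathcal F_t]\le C^2$.*

We keep the original learning rates,

$$\eta_t=\frac1{\kappa\,(t-(k(t)-1)T_\sigma)+2\theta},\qquad\kappa=\frac\mu2,\qquad\theta=\frac{3\mu^2+8L^2}{2\mu},\tag{4}$$

and set $M=2\theta D^2/\kappa+NC^2/\kappa^2$.

**Theorem 4.3.** *Suppose that Assumption 4.2 and (4) hold. Let $K=k(T)$, and let $S=T-(K-1)T_\sigma$ be the length of the last epoch. Then*

$$\mathbb E\big[\mathrm{GAP}(\pi^{T+1})\big]\le\frac{2\mu D^2}{K}+\mu D\sqrt{\frac{MK}{T_\sigma}}+(LD+\zeta)\sqrt{\frac MS}.\tag{5}$$

*In particular, if $T_\sigma=cT^{1-1/n}$ for a constant $c\ge1$ and a fixed integer $n\ge4$, then $\mathbb E[\mathrm{GAP}(\pi^{T+1})]=\mathcal O(1/T^{1/n})$.*

The case $n=7$ is the original theorem without its factor $\ln T$. The case $n=4$ gives the faster rate. Appendix B.3 discusses rounding $T_\sigma$.

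### 4.3 Proof sketch of Theorems 4.1 and 4.3

The proofs have three steps, carried out in full in Appendices A and B.

**(1) Contraction within an epoch.** The map $\Pi\circ F_{k,\eta}$ is a contraction, and its fixed point $p^k$ does not depend on $\eta$. This is the stationary point that Abe et al. (2025) call $\pi^{\mu,k}$. Hence the error $\sigma^{k+1}-p^k$ left at the end of the epoch is small.

**(2) A potential across epochs.** The quantity

$$\Phi_k=k^2\|p^k-\sigma^k\|^2-\|p^k-\sigma^1\|^2$$

satisfies $\Phi_1=0$ and $\Phi_k-\Phi_{k-1}\le k^2\|\sigma^k-p^{k-1}\|^2$, whatever the anchors are. So $\|p^k-\sigma^k\|\le D/k$ up to the errors of step (1).

**(3) From the stationary point to the last iterate.** Step (2) shows that the perturbation at $p^k$ is small, so $p^k$ is nearly an equilibrium. Step (1) transfers this to the iterate.

## 5 Individual regret bound

The regret bound of Abe et al. (2025) follows from Theorem 4.1 by their summation argument, given in Appendix C. Define

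$$\mathrm{DynamicReg}_i(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_i}v_i(x,\pi^t_{-i})-v_i(\pi^t)\Big).$$

This is at least the regret against any fixed strategy.

**Theorem 5.1.** *In the setting of Theorem 4.1, if $T\ge2$ and $T_\sigma=\mathcal O(\ln T)$, then $\mathrm{DynamicReg}_i(T)=\mathcal O((\ln T)^2)$ for every player $i$.*

## 6 Related literature

The map $\hat\sigma^k\mapsto p^k$ is the resolvent of $(N_{\mathcal X}-V)/\mu$, so the points $\hat\sigma^k$ follow an inexact version of the iteration of Halpern (1967). Rates of order $1/k$ for exact iterations of this type are due to Sabach and Shtern (2017), Lieder (2021), and Kim (2021). Diakonikolas (2020) introduced a potential that combines the squared residual with an inner product against the displacement from the starting point, and applied it to inexact resolvents. Ryu and Yin (2022, Section 12.2) present such a potential evaluated at the resolvent point. Both $\Phi_k$ and the potential of Abe et al. (2025), which was adapted from Cai and Zheng (2023), belong to this family.

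The closest results to our step (2) are Lemma 2.5 of Alacaoglu et al. (2024) and Theorem 1 of Liang et al. (2024), extended to relaxed iterations by Yang et al. (2026). These works show that resolvent errors $\varepsilon_j$ accumulate essentially as $\sum_j j^2\varepsilon_j^2$. That order of accumulation, and the idea of absorbing the error in a spare negative square, are theirs. What we add is a normalization of the potential for which the whole estimate takes a few lines, and its application to GABP. The split into epochs and stationary points, and the decompositions of the gap and the tangent residual, follow Abe et al. (2025). Step (1) is the textbook analysis of projected gradient steps (Facchinei and Pang, 2003; Nemirovski et al., 2009).

With noisy feedback, last-iterate rates of order $T^{-1/4}$ are already known for other algorithms. See Sohrabi et al. (2026) for unconstrained problems, Zheng et al. (2026) for constrained problems with a known horizon, and Kim and Alacaoglu (2026) for an anytime guarantee. Theorem 4.3 shows that GABP attains the same order.

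## 7 Conclusion

Both convergence theorems for GABP follow from a contraction estimate and one telescoping inequality. The same argument shows that the exponent $1/7$ improves to $1/4$ when only the update interval is changed.

## A Proofs for Theorem 4.1

### A.1 Proof of Theorem 4.1

We use two lemmas. Both hold for arbitrary anchors $\sigma^1,\sigma^2,\ldots\in\mathcal X$, so they also apply to every realization of the noise.

**Lemma A.1.** *For each $k$ there is a point $p^k\in\mathcal X$ such that*

$$\langle V(p^k),x-p^k\rangle\le\mu\langle p^k-\hat\sigma^k,x-p^k\rangle\qquad\forall x\in\mathcal X.\tag{6}$$

*Moreover, for every $\eta\in\big(0,\frac{\mu}{\mu^2+L^2}\big]$ we have $p^k=\Pi(F_{k,\eta}(p^k))$ and*

$$\|F_{k,\eta}(x)-F_{k,\eta}(y)\|^2\le(1-\eta\mu)\|x-y\|^2\qquad\forall x,y\in\mathcal X.\tag{7}$$

**Lemma A.2.** *For every $k\ge1$,*

$$k^2\|p^k-\sigma^k\|^2\le D^2+\sum_{j=2}^kj^2\|\sigma^j-p^{j-1}\|^2.$$

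*Proof of Theorem 4.1.* Fix $t\in[T]$, and put $k=k(t)$ and $d=\|p^k-\sigma^k\|$. By (3) and Lemma A.1, each step of epoch $j$ multiplies the squared distance to $p^j$ by at most $1-\eta\mu\le(1+\eta\mu)^{-1}$. Hence, for $j<k$,

$$\|\sigma^{j+1}-p^j\|^2\le(1+\eta\mu)^{-T_\sigma}D^2\le D^2/T^3.$$

Since $\sum_{j\le k}j^2\le T^3$, Lemma A.2 gives $d\le\sqrt2D/k$.

By the same contraction, $\pi^t$ and $\pi^{t+1}$ lie within distance $d$ of $p^k$, as does $\sigma^k$. Therefore

$$\|\pi^{t+1}-\pi^t\|\le2d,\qquad\|\pi^t-\hat\sigma^k\|\le2d+D/k.$$

By (2) and (3), the vector $V(\pi^t)-\mu(\pi^t-\hat\sigma^k)-(\pi^{t+1}-\pi^t)/\eta$ belongs to $N_{\mathcal X}(\pi^{t+1})$. Thus

$$r^{\tan}(\pi^{t+1})\le\Big(L+\frac1\eta\Big)\|\pi^{t+1}-\pi^t\|+\mu\|\pi^t-\hat\sigma^k\|\le\frac{(2\sqrt2+1)D}{k}\Big(\mu+L+\frac1\eta\Big).$$

The theorem follows from $2\sqrt2+1<4$ and $k\ge t/T_\sigma$. ∎

### A.2 Proof of Lemma A.1

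We have $F_{k,\eta}(x)-F_{k,\eta}(y)=(1-\eta\mu)(x-y)+\eta(V(x)-V(y))$. Expand the squared norm. Since $\eta\mu<1$, the cross term is nonpositive by (1). The other two terms sum to at most $\big(1-2\eta\mu+\eta^2(\mu^2+L^2)\big)\|x-y\|^2$, which proves (7).

By Banach's theorem, $\Pi\circ F_{k,\eta}$ has a unique fixed point $p^k\in\mathcal X$. By (2), the fixed-point equation is equivalent to (6), which does not involve $\eta$. ∎

### A.3 Proof of Lemma A.2

Translate the coordinates so that $\sigma^1=0$, and put

$$u^k=(k+1)(p^k-\hat\sigma^k)=(k+1)p^k-k\sigma^k.$$

Since $u^k-p^k=k(p^k-\sigma^k)$,

$$\Phi_k:=k^2\|p^k-\sigma^k\|^2-\|p^k\|^2=\|u^k\|^2-2\langle u^k,p^k\rangle.$$

Let $k\ge2$. Add (6) for $k$ at $x=p^{k-1}$ to (6) for $k-1$ at $x=p^k$. Using monotonicity and multiplying by $k(k+1)/\mu$, we get

$$\langle u^k,\,k(p^k-p^{k-1})\rangle\le\langle u^{k-1},\,(k+1)(p^k-p^{k-1})\rangle.\tag{8}$$

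Write $e=k(\sigma^k-p^{k-1})$ and $\Delta=u^k-u^{k-1}$. By the definition of $u^k$,

$$k(p^k-p^{k-1})=u^k+e-p^k,\qquad(k+1)(p^k-p^{k-1})=u^k+e-p^{k-1}.$$

So (8) reads $\langle\Delta,u^k+e\rangle\le\langle u^k,p^k\rangle-\langle u^{k-1},p^{k-1}\rangle$, and therefore

$$\Phi_k-\Phi_{k-1}\le\|u^k\|^2-\|u^{k-1}\|^2-2\langle\Delta,u^k+e\rangle=-\|\Delta\|^2-2\langle\Delta,e\rangle\le\|e\|^2.$$

Sum these inequalities, and use $\Phi_1=0$ and $\|p^k\|=\|p^k-\sigma^1\|\le D$. ∎

## B Proofs for Theorem 4.3

### B.1 Proof of Theorem 4.3

With noise, the contraction gives the following bound.

**Lemma B.1.** *Under Assumption 4.2 and (4), if $t=(k-1)T_\sigma+s$ with $1\le s\le T_\sigma$, then $\mathbb E\|\pi^{t+1}-p^k\|^2\le M/s$.*

*Proof of Theorem 4.3.* Write $\pi=\pi^{T+1}$ and $p=p^K$. For $x\in\mathcal X$,

$$\langle V(\pi),x-\pi\rangle=\langle V(p),x-p\rangle+\langle V(p),p-\pi\rangle+\langle V(\pi)-V(p),x-\pi\rangle.$$

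By (6), the first term on the right is at most $\mu D\|p-\hat\sigma^K\|$. Hence

$$\mathrm{GAP}(\pi)\le\mu D\big(\|p-\sigma^K\|+D/K\big)+(\zeta+LD)\|\pi-p\|.\tag{9}$$

Lemma B.1 gives $\mathbb E\|\pi-p\|^2\le M/S$, and also $\mathbb E\|\sigma^j-p^{j-1}\|^2\le M/T_\sigma$ for $2\le j\le K$. By Jensen's inequality and Lemma A.2,

$$\mathbb E\|\pi-p\|\le\sqrt{\frac MS},\qquad\mathbb E\|p-\sigma^K\|\le\sqrt{\frac{D^2}{K^2}+\frac{MK}{T_\sigma}}\le\frac DK+\sqrt{\frac{MK}{T_\sigma}}.$$

Taking expectations in (9) proves (5).

Now let $T_\sigma=cT^{1-1/n}$, so that $T^{1/n}/c\le K\le2T^{1/n}$. If $T_\sigma$ divides $T$, as the original proof assumes, then $S=T_\sigma$. The three terms of (5) are then of order $T^{-1/n}$, $T^{1/n-1/2}$, and $T^{1/(2n)-1/2}$. For $n\ge4$, each is $\mathcal O(T^{-1/n})$.

The same orders hold without divisibility. The constant $c^n=T_\sigma^n/T^{n-1}$ is rational, say $A/B$ in lowest terms. Since $(T/T_\sigma)^n=BT/A$, the reduced denominator of $T/T_\sigma$ is at most $A$. The positive number $S/T_\sigma$ differs from $T/T_\sigma$ by an integer, so $S\ge T_\sigma/A$. ∎

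### B.2 Proof of Lemma B.1

Let $m_s=\mathbb E\|\pi^{(k-1)T_\sigma+s+1}-p^k\|^2$, so that $m_0\le D^2$. Lemma A.1 applies because $\eta_t\le1/(2\theta)\le\mu/(\mu^2+L^2)$. By (3) and nonexpansiveness,

$$\|\pi^{t+1}-p^k\|^2\le\|F_{k,\eta_t}(\pi^t)-F_{k,\eta_t}(p^k)+\eta_t\xi^t\|^2.$$

The points $\pi^t$ and $\hat\sigma^k$ are $\mathcal F_t$-measurable. So is $p^k$, as the limit of fixed-point iterates that depend continuously on $\hat\sigma^k$. The cross term with $\xi^t$ therefore has mean zero, and (7) gives

$$m_s\le(1-\eta_t\mu)\,m_{s-1}+\eta_t^2NC^2.$$

Put $b=2\theta/\kappa$. Then $\eta_t=1/(\kappa(s+b))$ and $\eta_t\mu=2/(s+b)$. Multiplying by $(s+b)^2$ and using $z(z-2)\le(z-1)^2$, we obtain

$$(s+b)^2m_s\le(s-1+b)^2m_{s-1}+NC^2/\kappa^2.$$

Telescoping gives $(s+b)^2m_s\le b^2D^2+sNC^2/\kappa^2\le(s+b)M$, so $m_s\le M/s$. ∎

### B.3 Rounding the update interval

This remark is not needed for the theorems. If $T_\sigma$ is only of order $T^{1-1/n}$, then (5) still gives $\mathcal O(T^{-1/n})$ provided that $S=\Omega(T^{2/n})$. This can be arranged for every horizon: taking $K=\lfloor T^{1/n}\rfloor$ and $T_\sigma=\lceil T/K\rceil$ gives $S>T_\sigma-K$.

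Some condition on $S$ is necessary, because the learning rate restarts in each epoch. Take one player with $\mathcal X=[-1,1]$, $v(x)=-x^2/2$, $\mu=L=1$, and independent uniform signs as noise. If $S=1$, then $\eta_T=2/23$ and $\pi^{T+1}=y+\eta_T\xi^T$, where $y$ is $\mathcal F_T$-measurable and $|y|\le1-\eta_T$. Since $\mathrm{GAP}(x)\ge|x|$, the expected gap is at least $2/23$. This happens for $T_\sigma=\lceil T^{6/7}\rceil$ whenever $T=m^7+m+1$ with an integer $m\ge6$, since then $T_\sigma=m^6+1$.

## C Proof of Theorem 5.1

Applying (1) to profiles that differ only in player $i$'s strategy shows that $v_i$ is concave in that strategy. Hence the $t$-th term of the dynamic regret is at most $\mathrm{GAP}(\pi^t)$. Using $\mathrm{GAP}(\pi^1)\le\zeta D$ and summing Theorem 4.1,

$$\mathrm{DynamicReg}_i(T)\le\zeta D+4D^2T_\sigma\Big(\mu+L+\frac1\eta\Big)(1+\ln T)=\mathcal O\big((\ln T)^2\big).\qquad∎$$

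## D Comparison with existing proofs

The table compares how each analysis passes from its potential to a residual bound with inexact resolvents. The middle column concerns a different algorithm, whose outer analysis is the natural one to adapt to GABP.

| | Abe et al. (2025) | Alacaoglu et al. (2024) | This paper |
|---|---|---|---|
| Error terms after telescoping | Linear in the errors | Squared errors, and errors times earlier residuals | Squared errors only |
| Comparison with an exact solution | Used | Used | Not used |
| Further step to isolate the residual | A quadratic inequality for each feedback setting | An induction over the residuals | None |

Theorem 1 of Liang et al. (2024) also involves only squared errors. It is stated through the distance to an exact solution, with constants $7$ and $10$ where Lemma A.2 has $1$ and $1$, and for anchoring weights shifted by one index from those of GABP.

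Within the analysis of GABP, Appendix A.3 replaces the computations behind Lemmas B.2, B.3, and C.2 of Abe et al. (2025). The single estimate (7) replaces the two separate one-step computations in their Lemmas B.1 and C.1.
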